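\documentclass[11pt,reqno]{amsart}

\numberwithin{equation}{section}
\usepackage{amssymb,amsmath,amsfonts,amsthm}

\newcommand{\mC}{\mathbb{C}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}

\begin{document}

\keywords{Riccati equations, Banach algebras, Hamiltonian matrix,
Spectral projection, Spatially invariant systems}

\subjclass{Primary 46J05; Secondary 93D15, 15A24}

\title[Riccati equations in commutative Banach algebras]
{On Riccati equations in commutative Banach algebras: a short proof
of the Curtain--Sasane theorem}
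\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A,B,C$ be matrices over a commutative unital semisimple complex
Banach algebra $R$ with an involution $\cdot^\star$. Curtain and Sasane
proved that
$$
PBB^\star P-PA-A^\star P-C^\star C=0
$$
has a stabilizing, pointwise positive semidefinite solution over $R$,
provided that the Gelfand transforms of the data are pointwise
stabilizable and detectable and are compatible with the involution. A
short proof of this theorem is given. The solution is defined directly
as a quotient of two blocks of a contour integral, and its properties
are derived from one differential identity. The proof uses no implicit
function theorem and no earlier result on Riccati or Lyapunov
equations, even for complex matrices.
\end{abstract}

\maketitle

\section{Introduction}

For complex matrices $A,B,C$ of sizes $n\times n$, $n\times m$,
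$p\times n$, the linear quadratic control problem leads to the
{\em Riccati equation}
\begin{equation}
\label{riccati}
PBB^*P-PA-A^*P-C^*C=0 .
\end{equation}
Call a square complex matrix {\em stable} if its eigenvalues have
negative real parts. The pair $(A,B)$ is {\em stabilizable} if $A+BF$
is stable for some $F$, and $(A,C)$ is {\em detectable} if $A+LC$ is
stable for some $L$. It is classical that under these two conditions
\eqref{riccati} has a positive semidefinite solution with $A-BB^*P$
stable. This note concerns the corresponding statement for matrices
over a Banach algebra, which needs a little notation.

\begin{notation}
Unless stated otherwise, $R$ is a commutative unital semisimple complex
Banach algebra with an involution $\cdot^\star$, and $M(R)$ is the set
of its characters. For $X=[x_{ij}]$ over $R$ and $\varphi\in M(R)$, put
$$
X^\star=[x_{ji}^\star],\qquad \widehat{X}(\varphi)=[\varphi(x_{ij})].
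$$
The symbol $\cdot^*$ is reserved for the conjugate transpose of a
complex matrix, and $|\cdot|$ is the Euclidean norm. We regard
$R^{k\times k}$ as a Banach algebra under the operator norm on $R^k$,
and write $\sigma(\cdot)$ for the spectrum. The $n\times n$ blocks of a
$2n\times 2n$ matrix $E$ are denoted by $E_{11},E_{12},E_{21},E_{22}$.
\end{notation}

Curtain and Sasane \cite{CurSas} disproved an earlier claim of Byrnes
\cite{Byr} and replaced it by the following theorem. Our purpose is to
give a simpler proof of it.

\begin{theorem}[Curtain and Sasane]
\label{main_theorem}
Suppose that $A\in R^{n\times n}$, $B\in R^{n\times m}$,
$C\in R^{p\times n}$, and that at every $\varphi\in M(R)$,
\begin{itemize}
\item[(A1)] $\widehat{(A^\star)}(\varphi)=(\widehat{A}(\varphi))^*$,
\item[(A2)] $\widehat{(BB^\star)}(\varphi)=
            \widehat{B}(\varphi)(\widehat{B}(\varphi))^*$,
\item[(A3)] $\widehat{(C^\star C)}(\varphi)=
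            (\widehat{C}(\varphi))^*\widehat{C}(\varphi)$,
\item[(A4)] $(\widehat{A}(\varphi),\widehat{B}(\varphi))$ is stabilizable,
\item[(A5)] $(\widehat{A}(\varphi),\widehat{C}(\varphi))$ is detectable.
\end{itemize}
Then some $P\in R^{n\times n}$ has the following three properties:
\begin{enumerate}
\item $PBB^\star P-PA-A^\star P-C^\star C=0$,
\item $A-BB^\star P$ is exponentially stable,
\item $\widehat{P}(\varphi)$ is positive semidefinite at every
$\varphi\in M(R)$.
\end{enumerate}
\end{theorem}

\begin{definition}
{\em Exponential stability} of $K\in R^{n\times n}$ means that
$\|e^{tK}\|\leq ce^{-\epsilon t}$ ($t\geq 0$) for some $c,\epsilon>0$.
\end{definition}

We will show that, for a suitable circle $\Gamma$, one can take
\begin{equation}
\label{formula}
P=E_{21}E_{11}^{-1},\quad
E=\frac{1}{2\pi i}\oint_\Gamma(\lambda I-H)^{-1}d\lambda,\quad
H=\begin{bmatrix}A&-BB^\star\\-C^\star C&-A^\star\end{bmatrix}.
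\end{equation}

The proof in \cite{CurSas}, which is adapted to $H^\infty$ control in
\cite{Sas}, first solves the equation at each $\varphi$ by the
classical theorem. A theorem of Lancaster and Rodman makes this
solution continuous in $\varphi$. After a Jacobian computation,
Hayashi's implicit function theorem for Banach algebras \cite{Hay},
which rests on several complex variables, lifts it to $R$. Stability
then comes from eigenvalue perturbation theory and semigroup theory.

A second line of work treats algebras of Hilbert space operators that
are closed under adjoints and inverses; see Bunce \cite{Bun}, Curtain
\cite{Cur}, and Motee and Sun \cite[\S9]{MotSun}. It is the closest to
the present note, and the idea of using a spectral projection of $H$ to
stay inside an algebra belongs to it. There the solution is first
supplied by linear quadratic control theory. It is then located in the
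algebra with the help of a second equation, namely the filter Riccati
equation or, under a controllability assumption, a Lyapunov
equation.\footnote{For the methods of \cite{Bun} and \cite{Cur} we rely
on recollection and on the account in \cite{MotSun}.}

The matrix ingredients also have a history. Solving \eqref{riccati}
through the stable subspace of $H$ goes back to Potter \cite{Pot} and
Ku\v{c}era \cite{Kuc}. Reading the solution off the spectral projection
is the sign function method of Roberts \cite{Rob}, and a quotient of
blocks as in \eqref{formula} is used computationally in
\cite[\S9]{WanLiu}. The dissipativity of $H$, which is
\eqref{dissipation} below, was exploited by Langer, Ran and Temme
\cite{LanRanTem}; see also \cite{TreWys}.

The simplification here comes from proving first, directly from
dissipativity, that $E_{11}$ is invertible. Then \eqref{formula} serves
as the definition of $P$, so $P$ has entries in $R$ from the outset. No
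solution has to be known beforehand, nothing has to be lifted, and no
second equation appears. The classical theorem is obtained along the
way.

We use only the following textbook facts.
\begin{itemize}
\item[(F1)] An element of $R$ is invertible if and only if no character
vanishes on it \cite[Theorem~11.5]{Rud}. Applying this to $\det X$ and
using Cramer's rule, we see that $X\in R^{k\times k}$ is invertible if
and only if every $\widehat{X}(\varphi)$ is. Hence
$\sigma(X)=\bigcup_\varphi\sigma(\widehat{X}(\varphi))$.
\item[(F2)] In a unital Banach algebra, $\sigma(X)$ is compact, the
resolvent is continuous off $\sigma(X)$, and $\|X^k\|^{1/k}$ tends to
the spectral radius \cite[Theorems~10.12 and 10.13]{Rud}.
\item[(F3)] If a complex matrix $X$ has no eigenvalue on a positively
oriented circle $\Gamma$, then
$\frac{1}{2\pi i}\oint_\Gamma(\lambda I-X)^{-1}d\lambda$ is the
projection onto the sum of the generalized eigenspaces for the
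eigenvalues inside $\Gamma$, along the sum of the others
\cite[I, \S5.3]{Kat}.
\end{itemize}

Section~\ref{section_lemma} contains a lemma on complex matrices, and
Section~\ref{section_proof} deduces the theorem from it.
Section~\ref{section_application} recalls the application to spatially
invariant systems.

\section{A lemma on the Hamiltonian matrix}
\label{section_lemma}

Vectors in $\mC^{2n}$ are written as pairs $(x,y)$ with $x,y\in\mC^n$.

\begin{lemma}
\label{lemma}
Let $A,B,C$ be complex matrices with $(A,B)$ stabilizable and $(A,C)$
detectable. Then
$$
H=\begin{bmatrix}A&-BB^*\\-C^*C&-A^*\end{bmatrix}
$$
has no eigenvalue in $i\mR$. Write $\mC^{2n}=\calS\oplus\calU$, where
$\calS$ and $\calU$ are the sums of the generalized eigenspaces of $H$
for the left and the right half-plane, and let $E$ be the projection
onto $\calS$ along $\calU$. Then $E_{11}$ is invertible,
$P=E_{21}E_{11}^{-1}$ is a positive semidefinite solution of
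\eqref{riccati}, and each eigenvalue of $K=A-BB^*P$ is an eigenvalue of
$H$ with negative real part.
\end{lemma}

\begin{proof}
Choose $F,L$ so that $A+BF$ and $A+LC$ are stable. Along a solution
$z=(x,y)$ of $z'=Hz$, the function $q=y^*x$ satisfies
\begin{equation}
\label{dissipation}
q'=(-C^*Cx-A^*y)^*x+y^*(Ax-BB^*y)=-|Cx|^2-|B^*y|^2 .
\end{equation}
On an interval where $q$ is constant we therefore have $Cx=0$ and
$B^*y=0$, and so $x'=(A+LC)x$ and $y'=-(A+BF)^*y$. This has two
consequences, in which we let $t\to+\infty$.
\begin{itemize}
\item[(a)] If $q$ is constant and $z$ is bounded on $[0,\infty)$, then
$y(0)=0$, because $y(0)=e^{t(A+BF)^*}y(t)\to0$.
\item[(b)] If $q$ is constant and $z$ is bounded on $(-\infty,0]$, then
$x(0)=0$, because $x(0)=e^{t(A+LC)}x(-t)\to0$.
\end{itemize}
Both apply to a solution $z(t)=e^{i\omega t}z(0)$ with $\omega\in\mR$,
and give $z(0)=0$. So $H$ has no eigenvalue in $i\mR$.

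If $z(0)\in\calS$, then $z(t)\to0$ as $t\to+\infty$, so by
\eqref{dissipation} $q$ is real and decreases to $0$. Thus $q(0)\geq0$,
and (a) applies if $q(0)=0$. In the same way, if $z(0)\in\calU$, then
$z(t)\to0$ as $t\to-\infty$, and (b) applies if $q(0)=0$. Hence, for
vectors $x,y\in\mC^n$,
\begin{align}
(x,y)\in\calS&\;\Longrightarrow\;y^*x\geq0,\label{pos}\\
(0,y)\in\calS&\;\Longrightarrow\;y=0,\label{stable}\\
(x,0)\in\calU&\;\Longrightarrow\;x=0.\label{unstable}
\end{align}

Suppose that $E_{11}x=0$. Then $E(x,0)=(0,E_{21}x)$ lies in $\calS$,
and so vanishes by \eqref{stable}. Thus $(x,0)\in\calU$, and $x=0$ by
\eqref{unstable}. So $E_{11}$ is invertible.

For every $x$ we have $(x,Px)=E(E_{11}^{-1}x,0)\in\calS$. By
\eqref{pos}, $(Px)^*x\geq0$ for all $x\in\mC^n$, so $P$ is Hermitian
and positive semidefinite. The vectors $H(x,Px)$ and $(Kx,PKx)$ both
lie in $\calS$ and have the same first component. By \eqref{stable},
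$$
H(x,Px)=(Kx,PKx)\qquad(x\in\mC^n).
$$
The second component reads $-C^*C-A^*P=PA-PBB^*P$, which is
\eqref{riccati}. Finally, if $Kx=\lambda x$ with $x\neq0$, the same
identity shows that $(x,Px)\in\calS$ is an eigenvector of $H$ for
$\lambda$, and so $\operatorname{Re}\lambda<0$.
\end{proof}

\section{Proof of the main result}
\label{section_proof}

\begin{proof}[Proof of Theorem~\ref{main_theorem}]
Let $H\in R^{2n\times2n}$ be as in \eqref{formula}. By (A1)--(A5), each
$\widehat{H}(\varphi)$ is the matrix of Lemma~\ref{lemma} for the data
$\widehat{A}(\varphi),\widehat{B}(\varphi),\widehat{C}(\varphi)$. By
(F1), $\sigma(H)$ misses $i\mR$, and so
$$
\Sigma=\{\lambda\in\sigma(H):\operatorname{Re}\lambda\leq0\}
$$
is a compact subset of the open left half-plane. For large $a>0$ we
have $|\lambda+a|^2=a^2+2a\operatorname{Re}\lambda+|\lambda|^2<a^2$ on
$\Sigma$. Hence $\Sigma$ lies in a disc $|\lambda+a|<r$ with $0<r<a$.
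The positively oriented boundary $\Gamma$ of this disc lies in the open
left half-plane, and so it misses $\sigma(H)$.

Define $E\in R^{2n\times2n}$ by the integral in \eqref{formula}.
Characters are continuous homomorphisms, so
$$
\widehat{E}(\varphi)=\frac{1}{2\pi i}\oint_\Gamma
\big(\lambda I-\widehat{H}(\varphi)\big)^{-1}d\lambda .
$$
By (F3), this is the projection of Lemma~\ref{lemma}. The lemma and
(F1) now show that $E_{11}$ is invertible in $R^{n\times n}$. Put
$P=E_{21}E_{11}^{-1}\in R^{n\times n}$. Then $\widehat{P}(\varphi)$ is
the solution given by the lemma, which proves (3). By (A1)--(A3), the
left side of (1) has Gelfand transform zero, and (1) follows from
semisimplicity.

Let $K=A-BB^\star P$. The lemma, (A2) and (F1) give
$\sigma(K)\subset\Sigma$, so $K+aI$ has spectral radius less than $r$.
By (F2), there is a $c>0$ with $\|(K+aI)^k\|\leq cr^k$ for all
$k\geq0$. Summing the exponential series, we get
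$$
\|e^{tK}\|=e^{-at}\|e^{t(K+aI)}\|\leq ce^{-(a-r)t}\qquad(t\geq0),
$$
which is (2).
\end{proof}

The proof is complete at this point. The rest of the note records some
by-products.

\begin{example}
Consider the data $R=C^1(\mT)$, $A=z$, $B=C=1$ from \cite{CurSas},
where $\mT$ is the unit circle. For the involution
$f^\star=\overline{f}$, write $z=e^{i\theta}$ and
$d=\sqrt{1+\cos^2\theta}$. Then
$$
H=\begin{bmatrix}z&-1\\-1&-\overline{z}\end{bmatrix},\qquad
E=\frac{1}{2d}\begin{bmatrix}d-\cos\theta&1\\1&d+\cos\theta\end{bmatrix},
$$
and \eqref{formula} gives $P=(d-\cos\theta)^{-1}=d+\cos\theta$, the
solution found there. The involution
$f^\star(z)=\overline{f(\overline{z})}$ yields their counterexample to
the claim of Byrnes. In that case (A1) fails and $\det H=-z^2-1$
vanishes at $\pm i$. So $0\in\sigma(H)$, and the construction stops at
its first step.
\hfill$\Diamond$
\end{example}

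Semisimplicity was used only once, and it can be avoided at the cost of
a few more lines.

\begin{corollary}
Theorem~\ref{main_theorem}, with the assumptions {\rm(A1)--(A5)}, holds
for every commutative unital complex Banach algebra with an involution.
\end{corollary}

\begin{proof}
Only (1) needs a new argument. By the one-variable holomorphic
functional calculus \cite[Theorem~10.27]{Rud}, $E^2=E$ and $EH=HE$. Put
$$
V=\begin{bmatrix}I\\P\end{bmatrix}
=E\begin{bmatrix}E_{11}^{-1}\\0\end{bmatrix},\qquad
W=\begin{bmatrix}I&0\end{bmatrix},\qquad N=(I-VW)E .
$$
From $EV=V$ and $WV=I$ we get $EN=N$ and $WN=0$, and hence $N^2=N$.
These two relations and \eqref{stable} also give
$\widehat{N}(\varphi)=0$ for all $\varphi$. So $I-N$ is invertible by
(F1), and $N(I-N)=0$ forces $N=0$. Since $EHV=HV$, we obtain
$0=NHV=HV-VWHV=HV-VK$. The lower block of this equation is (1).
\end{proof}

\section{Application to spatially invariant systems}
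\label{section_application}

For the spatially invariant systems of \cite{BamPagDah} on the lattice
$\mZ$, the Fourier transform turns $A,B,C$ into matrix functions on
$\mT$. The decay of the Fourier coefficients of $P$ then governs how
localized the optimal feedback is. The following application is due to
Curtain and Sasane \cite[\S4]{CurSas}.

\begin{example}
Let $\alpha_k>0$ ($k\in\mZ$) satisfy $\alpha_{-k}=\alpha_k$,
$\alpha_{k+l}\leq\alpha_k\alpha_l$ and
$\lim_{k\to\infty}\alpha_k^{1/k}=1$. Let $R$ consist of the functions
$f=\sum f_kz^k$ on $\mT$ with $\|f\|=\sum\alpha_k|f_k|<\infty$, and put
$f^\star=\overline{f}$. The characters of $R$ are the evaluations at
points of $\mT$ \cite[\S19]{GelRaiShi}, so (A1)--(A3) hold for all
$A,B,C$ over $R$. If $(A(z),B(z))$ is stabilizable and $(A(z),C(z))$ is
detectable for each $z\in\mT$, then \eqref{formula} gives a stabilizing
solution $P=\sum P_kz^k$ with $\sum\alpha_k\|P_k\|<\infty$.
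\hfill$\Diamond$
\end{example}

\end{document}
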